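# A Near-Optimal Single-Period Rule for Repeated Mean-Variance Optimization with Proportional Transaction Costs and Gaussian Forecasts

Claude

*Autonomous unpublished manuscript*

We study an investor who rebalances $n$ assets in every period, maximizes long-run average mean-variance utility, and pays proportional transaction costs, possibly together with quadratic ones. The covariance matrix is constant and positive definite, and the constraints are linear equations. Expected returns are a constant plus a sum of $k$ Gaussian first-order autoregressions with coefficients in $[0,1]$. No relation is assumed between the covariance of the returns and that of the forecasts. We give a rule that solves one $n$-asset problem per period, with the true transaction costs and with modified means and covariances. The utility that this rule loses to trading frictions is at most $O(\sqrt{\log(n+k)})$ times the loss of the optimal dynamic policy. The implied constant is absolute, so it does not depend on any condition number or on the size of the costs. For Brownian forecasts, continuous trading, and purely proportional costs, the factor becomes $O((\log(n+1))^{1/3})$. Both orders in $n$ are sharp for the bound that we use, and the first is the exact worst-case price of restricting attention to linear trading rules when $k$ is fixed.

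*Key words:* portfolio optimization; transaction costs; stochastic control; approximation guarantee

## 1. Introduction

An investor whose forecasts keep changing must decide repeatedly which changes justify the cost of a trade. Best and Hlouskova (2005) give an algorithm for one such decision. They expect it to be especially fast over a sequence of periods, each starting from the holdings of the last, and they propose that situation for further study.

That situation raises a prior question, which is the subject of this paper: *which* single-period problem should be solved? A trade is paid for once but affects many later periods, so maximizing the current period's utility is not optimal. The optimal policy solves a dynamic program whose state includes all $n$ holdings. This is out of reach for the hundreds or thousands of assets for which their algorithm is intended.

The dynamic problem is well understood for one risky asset (Davis and Norman 1990) and for uncorrelated assets (Liu 2004). With constant forecasts, Mei et al. (2016) reduce a multiperiod mean-variance model to one quadratic program. When costs are quadratic instead of proportional, Gârleanu and Pedersen (2013) find the optimal policy in closed form for mean-reverting forecasts and any number of assets. Small proportional costs lead to an $n$-dimensional ergodic control problem (Possamaï et al. 2015), which in general is solved numerically on a grid (Muhle-Karbe et al. 2017).

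For larger $n$, restricted policies are used. These include a separate band for each asset (Bouchard and Muhle-Karbe 2022), scheduled rebalancing (Ekren et al. 2018), linear rules (Moallemi and Sağlam 2017), and single-period problems with an approximate value function (Brown and Smith 2011, Boyd et al. 2014). The last three papers are the closest to ours. They assess their policies by computing bounds for particular instances. We know of no published guarantee for proportional costs that holds for arbitrary return and forecast covariances and grows only logarithmically with $n$.

A prime denotes transposition. For a vector $v$, we write $|v|$ for its Euclidean norm and $|v|_M^2=v'Mv$. We also write $\Delta x_t=x_t-x_{t-1}$.

In period $t=1,2,\ldots$, the investor observes an $n$-vector $\mu_t$ of expected returns, chooses holdings $x_t$ with $Ax_t=b$, and receives the utility

$$\mu_t'x_t-\tfrac12|x_t|_C^2-\sum_{i=1}^n c_i|(\Delta x_t)_i|-\tfrac12|\Delta x_t|_\Lambda^2. \tag{1.1}$$

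Here $C$ is the covariance matrix multiplied by the risk aversion, $c$ is the vector of proportional costs, and $\Lambda$, which may be zero, describes price impact. The equations may be absent, or may express a budget or neutrality conditions. The *frictionless portfolio* maximizes the first two terms of (1.1) subject to these equations. The *loss* of a policy is the long-run average amount by which its expected utility falls short of that maximum.

We study rules that choose $x_t$ by solving

$$\begin{aligned}\text{minimize:}\quad&\tfrac12|x-x_t^a|_{\hat C}^2+\tfrac12|x-x_{t-1}|_\Lambda^2+\sum_{i=1}^n c_i|x_i-(x_{t-1})_i|\\ \text{subject to:}\quad&Ax=b.\end{aligned} \tag{1.2}$$

This is the problem of Best and Hlouskova with a quadratic utility, linear costs, equality constraints, and no bounds. The myopic choice takes $\hat C=C$ and lets the aim portfolio $x_t^a$ be the frictionless portfolio.

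For the Gaussian forecasts of Assumption 2.1, we construct a fixed matrix $\hat C$ and a linear formula for $x_t^a$ with the following property. Up to a factor as close to one as desired, the rule loses no more than the optimal policy would lose if proportional costs were $O(\sqrt{\log(n+k)})$ times larger. Inequality constraints, power utility, and the compounding of wealth are outside our model.

The rule comes from familiar ingredients. We bound the proportional cost above by a quadratic one, solve the resulting problem as in Gârleanu and Pedersen (2013), and perform one step of policy improvement.

The difficulty is to bound the loss of *every* policy from below. This requires a shadow cost process that never leaves the interval $[-c_i,c_i]$, as in Cvitanić and Karatzas (1996). The quadratic problem supplies a Gaussian shadow cost, which is unbounded. We make it bounded by discarding the forecast revisions that would carry any of its *predicted future values* out of range. A count of sign changes shows that few revisions are discarded, however widely the time scales of the problem are spread.

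In §2 we prove the guarantee for any suitably calibrated quadratic cost. In §3 we give an algorithm that finds one. Section 4 treats continuous trading and sharpness, and §5 concludes.

## 2. Reduction to a Single-Period Problem

The main result of this section is Theorem 2.1. We use the following assumption throughout.

**Assumption 2.1.**

(i) *$C$ is symmetric positive definite, $\Lambda$ is symmetric positive semidefinite, $c>0$, and $\{x\mid Ax=b\}$ has dimension $m\ge1$.*

(ii) *$\mu_t=\bar\mu+\sum_{j=1}^k\mu_t^j$, where $\mu_0^j=0$,*

$$\mu_t^j=\phi_j\mu_{t-1}^j+\epsilon_t^j,$$

*and $0\le\phi_j\le1$. The $nk$-vectors $\epsilon_t=(\epsilon_t^1,\ldots,\epsilon_t^k)$ are independent, identically distributed, centered Gaussian vectors with an arbitrary covariance matrix.*

(iii) *The frictionless portfolio is not almost surely constant in time.*

The value $\phi_j=1$ gives a random walk. Signals with the same decay rate can be combined, so $k$ need only count distinct rates. Part (iii) excludes the case in which no trading is needed.

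We first standardize the problem. Let $\bar x$ be the frictionless portfolio for $\bar\mu$. Let the columns of the $n\times m$ matrix $N$ be a basis of the null space of $A$, chosen so that $N'CN=I$. Every feasible portfolio has the form $x=\bar x+Nu$. Put

$$z_t^j=N'\mu_t^j,\qquad z_t=\sum_jz_t^j,\qquad G=N'\Lambda N.$$

Because $N'(\bar\mu-C\bar x)=0$, the frictionless portfolio is $\bar x+Nz_t$. The shortfall in period $t$ is

$$\ell_t=\tfrac12|u_t-z_t|^2+\Gamma_c(\Delta u_t),\qquad \Gamma_c(v)=\sum_ic_i|(Nv)_i|+\tfrac12|v|_G^2. \tag{2.1}$$

**Definition 2.1.** Let $(\mathcal F_t)$ be any filtration such that $\epsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. A *policy* is an adapted sequence $u=(u_t)$ with $u_0=0$. Its *loss* is

$$J(u;c)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\,\ell_t.$$

The infimum over all policies is $J^*(c)$.

Thus policies may be nonlinear, randomized, and dependent on the entire past. We write $E_t$ for conditional expectation given $\mathcal F_t$. All terms in (2.1) are nonnegative, so

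$$J(u;\lambda c)\le\lambda J(u;c)\qquad\text{for }\lambda\ge1. \tag{2.2}$$

We next recall the solution for quadratic costs. For a positive definite $m\times m$ matrix $H$, define

$$P=\tfrac12\bigl(I+(I+4H)^{1/2}\bigr),\qquad Q=P-I,\qquad K=P^{-1}Q. \tag{2.3}$$

These matrices commute, and $H=PQ$ and $H+P=P^2$. The eigenvalues of $K$ lie in $(0,1)$. Define the aim $a_t$ and its forecast $\bar a_t$ by

$$a_t=\sum_j\bigl(I+(1-\phi_j)Q\bigr)^{-1}z_t^j,\qquad \bar a_t=E_ta_{t+1}. \tag{2.4}$$

Since $E_tz_{t+1}^j=\phi_jz_t^j$, we have

$$z_t-a_t=Q(a_t-\bar a_t). \tag{2.5}$$

The following lemma is the undiscounted form of the solution of Gârleanu and Pedersen (2013). We prove it because we need the identities in the proof.

**Lemma 2.1.** *For any positive definite $H$, the linear rule*

$$u_t=u_{t-1}+P^{-1}(a_t-u_{t-1}) \tag{2.6}$$

*has $\sup_tE|u_t-z_t|^2<\infty$. Among all policies with this property, it minimizes the long-run average of $\frac12E(|u_t-z_t|^2+|\Delta u_t|_H^2)$. The minimum is $L=\lim_tL_t$, where*

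$$L_t=\tfrac12E|a_t-\bar a_{t-1}|_Q^2+\tfrac12E|a_t-\bar a_t|_H^2.$$

**Proof.** The first term of $L_t$ is constant. The second involves only components with $\phi_j<1$, so it converges. By (2.4) and (2.5), the vectors $\Delta a_t$, $a_t-\bar a_t$, and $z_t-a_t$ have bounded mean squares. Under (2.6),

$$u_t-a_t=K(u_{t-1}-a_{t-1})-K\Delta a_t,$$

which proves the first assertion.

Write $u_t^+$ for the right-hand side of (2.6). For every vector $u$,

$$|u-z_t|^2+|u-\bar a_t|_Q^2=|u-a_t|_P^2+|a_t-\bar a_t|_H^2, \tag{2.7}$$

$$|u-u_{t-1}|_H^2+|u-a_t|_P^2=|u_{t-1}-a_t|_Q^2+|u-u_t^+|_{P^2}^2. \tag{2.8}$$

In each identity the two sides have the same Hessian, minimizer, and minimum value, by (2.3) and (2.5). For any square-integrable policy we also have

$$E|u_{t-1}-a_t|_Q^2=E|u_{t-1}-\bar a_{t-1}|_Q^2+E|a_t-\bar a_{t-1}|_Q^2. \tag{2.9}$$

Adding (2.7) and (2.8) at $u=u_t$, using (2.9), and summing over $t$ gives

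$$\tfrac12\sum_{t=1}^TE\bigl(|u_t-z_t|^2+|\Delta u_t|_H^2\bigr)+\tfrac12E|u_T-\bar a_T|_Q^2=\sum_{t=1}^TL_t+\tfrac12\sum_{t=1}^TE|u_t-u_t^+|_{P^2}^2.$$

The terminal term is bounded for the policies considered. The last sum is nonnegative and vanishes for (2.6). □

When $k=1$ and $\phi_1=1$, we have $a_t=\bar a_t=z_t$. If $W$ is the covariance matrix of $\Delta z_t$, then

$$L=\tfrac12\operatorname{tr}(WQ). \tag{2.10}$$

We now choose $H$. Let $d>0$ be an $n$-vector, let $D=\operatorname{diag}(d)$, and set

$$H=G+N'D^{-1}N.$$

Write $L(d)$ for the value in Lemma 2.1, and define

$$S(d)=L(d)+\tfrac12\sum_ic_i^2d_i.$$

The inequality $c_i|s|\le s^2/(2d_i)+c_i^2d_i/2$ gives

$$\Gamma_c(v)\le\tfrac12|v|_H^2+\tfrac12\sum_ic_i^2d_i. \tag{2.11}$$

**Definition 2.2.** The *single-period rule* $u^d$ chooses $u_t$ as the unique minimizer of

$$\tfrac12|u-a_t|_P^2+\Gamma_c(u-u_{t-1}).$$

In the original variables this is (1.2), with $\hat C=CNPN'C$ and $x_t^a=\bar x+Na_t$.

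**Lemma 2.2.** *For every $d>0$, $J(u^d;c)\le S(d)$. The linear rule (2.6) satisfies the same bound.*

**Proof.** The claim for (2.6) follows from (2.11) and Lemma 2.1. For $u^d$, compare the minimizer with $u_t^+$. By (2.11) and (2.8),

$$\Gamma_c(\Delta u_t)+\tfrac12|u_t-a_t|_P^2\le\tfrac12|u_{t-1}-a_t|_Q^2+\tfrac12\sum_ic_i^2d_i.$$

By induction, each $u_t$ is square integrable. Applying (2.7) and (2.9), we obtain

$$E\ell_t+\tfrac12E|u_t-\bar a_t|_Q^2\le\tfrac12E|u_{t-1}-\bar a_{t-1}|_Q^2+L_t+\tfrac12\sum_ic_i^2d_i.$$

Sum over $t$, divide by $T$, and let $T\to\infty$. □

For the lower bound we need the response of the linear rule (2.6) to a single revision. By linearity and time invariance, there are matrices $Z_s$ and $U_s$, $s\ge0$, such that

$$z_t=\sum_{r=1}^tZ_{t-r}\epsilon_r,\qquad u_t=\sum_{r=1}^tU_{t-r}\epsilon_r$$

under that rule. Put $U_{-1}=0$, $V_s=U_s-U_{s-1}$, and $B_s=Z_s-U_s$. Let $\mathsf S$ be the shift on sequences, so that $(\mathsf Sg)_s=g_{s+1}$.

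**Lemma 2.3.** (a) *$B_s=H(V_s-V_{s+1})$ for all $s\ge0$.*

(b) *The sequence $(V_s)$ is annihilated by a product of at most $n+k$ factors $\mathsf S-\theta$ with $0\le\theta<1$. In particular, $V_s$ and $B_s$ decay geometrically, and $U_s$ is bounded.*

**Proof.** Run (2.6) with $\epsilon_1=\epsilon$ and all later revisions zero. Then $a_{t+1}=\bar a_t$ for $t\ge1$. With $v_t=\Delta u_t$, equation (2.6) gives $a_t-u_t=Qv_t$. Hence

$$Pv_{t+1}=a_{t+1}-u_t=Qv_t+\bar a_t-a_t. \tag{2.12}$$

Using $H=QP$ and (2.5),

$$H(v_t-v_{t+1})=Qv_t+Q(a_t-\bar a_t)=z_t-u_t.$$

This proves (a).

By (2.12) and (2.4), $V_{s+1}-KV_s$ is a linear combination, with matrix coefficients, of the sequences $(\phi_j^s)$ with $\phi_j<1$. Here $0^0=1$. Diagonalizing $K$ shows that $(V_s)$ is annihilated by the product of the factors $\mathsf S-\theta$, where $\theta$ runs over these $\phi_j$ and the $m$ eigenvalues of $K$. □

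Let $\epsilon$ have the distribution of $\epsilon_1$, and define

$$\sigma_i^2=\sum_{s\ge0}E\,(D^{-1}NV_s\epsilon)_i^2. \tag{2.13}$$

Under the linear rule, the trade in asset $i$ has long-run standard deviation $d_i\sigma_i$. Thus $\sigma_i$ is the standard deviation of its marginal quadratic cost. We want $\sigma_i$ to match the true marginal cost $c_i$.

**Definition 2.3.** Let $0<\delta<1$. A vector $d>0$ is *$\delta$-calibrated* if

$$\sigma_i\le(1+\delta)c_i\quad\text{for all }i,\qquad\text{and}\qquad\sum_id_i(c_i^2-\sigma_i^2)\le2\delta S(d). \tag{2.14}$$

Define the quadratic form

$$q(\epsilon)=\sum_{s\ge0}\Bigl(\tfrac12|B_s\epsilon|^2+|V_s\epsilon|_H^2-\tfrac12|V_s\epsilon|_G^2\Bigr).$$

It is positive semidefinite because $H-G$ is. Independence of the revisions gives

$$L(d)=\tfrac12\sum_sE\bigl(|B_s\epsilon|^2+|V_s\epsilon|_H^2\bigr).$$

Therefore, if $d$ is $\delta$-calibrated,

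$$Eq(\epsilon)=L(d)+\tfrac12\sum_id_i\sigma_i^2\ge(1-\delta)S(d). \tag{2.15}$$

The next lemma is weak duality for a shadow cost that responds to only some of the revisions.

**Lemma 2.4.** *For each $t$, let $\chi_t\in\{0,1\}$ be a measurable function of $\epsilon_1,\ldots,\epsilon_t$ that is even in $\epsilon_t$. Put*

$$w_t=\sum_{r=1}^t\chi_rV_{t-r}\epsilon_r,\qquad y_t=D^{-1}Nw_t.$$

*Suppose that a square-integrable policy $u$ and a cost vector $\tilde c$ satisfy*

$$E\sum_i\tilde c_i|(N\Delta u_t)_i|\ge E\,y_t'N\Delta u_t\qquad\text{for all }t. \tag{2.16}$$

*Then $J(u;\tilde c)\ge\inf_tE[\chi_tq(\epsilon_t)]$.*

**Proof.** Evenness gives $E_{t-1}[\chi_t\epsilon_t]=0$. Thus, for $r\ne r'$, the vector $\chi_r\epsilon_r$ is uncorrelated with both $\epsilon_{r'}$ and $\chi_{r'}\epsilon_{r'}$. In particular, $E|w_t|^2$ is bounded.

From (2.16) and the inequality $\frac12|v|_G^2\ge w'Gv-\frac12|w|_G^2$,

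$$E\,\Gamma_{\tilde c}(\Delta u_t)\ge E\,w_t'H\Delta u_t-\tfrac12E|w_t|_G^2.$$

By Lemma 2.3(a),

$$\beta_t\equiv H(w_t-E_tw_{t+1})=\sum_{r=1}^t\chi_rB_{t-r}\epsilon_r.$$

Since $u$ is adapted, summation by parts gives

$$\sum_{t=1}^TE\,w_t'H\Delta u_t=\sum_{t=1}^{T-1}E\,u_t'\beta_t+E\,u_T'Hw_T.$$

Now use

$$\tfrac12|u-z|^2+u'\beta\ge z'\beta-\tfrac12|\beta|^2$$

in each period, with $\beta=Hw_T$ in the last. The last period contributes at least $-O(\sqrt T)$, because $E|z_T|^2=O(T)$. Consequently, at costs $\tilde c$,

$$\begin{aligned}\sum_{t=1}^TE\ell_t&\ge\sum_{t=1}^{T-1}E\Bigl[z_t'\beta_t-\tfrac12|\beta_t|^2-\tfrac12|w_t|_G^2\Bigr]-O(\sqrt T)\\&=\sum_{r=1}^{T-1}\ \sum_{s=0}^{T-1-r}E[\chi_rq_s(\epsilon_r)]-O(\sqrt T),\end{aligned}$$

where

$$q_s(\epsilon)=(Z_s\epsilon)'B_s\epsilon-\tfrac12|B_s\epsilon|^2-\tfrac12|V_s\epsilon|_G^2.$$

These forms decay geometrically. Extending all the inner sums to infinity therefore changes the total by $O(1)$.

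Finally, $Z_s=B_s+U_s$, and Lemma 2.3 gives

$$\sum_s(U_s\epsilon)'B_s\epsilon=\sum_s(U_s\epsilon)'H(V_s-V_{s+1})\epsilon=\sum_s|V_s\epsilon|_H^2.$$

Hence $\sum_sq_s=q$. Divide by $T$ and let $T\to\infty$. □

Condition (2.16) holds for every square-integrable policy if $|(y_t)_i|\le\tilde c_i$ always. The next lemma achieves such a bound while keeping almost all revisions.

**Lemma 2.5.** *Let $0<\delta<1$, suppose that $\sigma_i\le(1+\delta)c_i$ for all $i$, and put*

$$R=\sqrt{2\ln\bigl(24n(n+k)/\delta^2\bigr)}.$$

*The variables $\chi_t$ in Lemma 2.4 can be chosen so that, for all $t$ and $i$,*

$$|(y_t)_i|\le(1+\delta)Rc_i\quad\text{on every sample path},\qquad \Pr(\chi_t=0)\le\delta^2/3.$$

**Proof.** For $nk$-vectors $\eta_1,\ldots,\eta_t$, define

$$\Psi_t(\eta_1,\ldots,\eta_t)=\sup_{s\ge0}\ \max_i\ \frac1{(1+\delta)c_i}\Bigl|\Bigl(D^{-1}N\sum_{r=1}^tV_{t+s-r}\eta_r\Bigr)_i\Bigr|,$$

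and put $\Psi_0=0$. This is the largest normalized shadow cost that would occur, now or later, if there were no further revisions. It is a seminorm, and

$$\Psi_t(\eta_1,\ldots,\eta_{t-1},0)\le\Psi_{t-1}(\eta_1,\ldots,\eta_{t-1}). \tag{2.17}$$

Define $\eta_t=\chi_t\epsilon_t$ recursively, setting $\chi_t=1$ exactly when

$$\Psi_t(\eta_1,\ldots,\eta_{t-1},\epsilon_t)\le R\quad\text{and}\quad\Psi_t(\eta_1,\ldots,\eta_{t-1},-\epsilon_t)\le R.$$

Then $\chi_t$ is even in $\epsilon_t$. By (2.17) and induction, $\Psi_t(\eta_1,\ldots,\eta_t)\le R$ for all $t$. Taking $s=0$ gives the bound on $y_t$.

To bound the probability of rejection, first consider the unmodified revisions. Fix $t$ and $i$, and put

$$g_s=\frac1{(1+\delta)c_i}\Bigl(D^{-1}N\sum_{r=1}^tV_{t+s-r}\epsilon_r\Bigr)_i.$$

This is a centered Gaussian sequence, and its variances are at most one by (2.13). By Lemma 2.3(b) and Lemma A.1 of the appendix, every realization has at most $n+k-1$ sign changes. Lemma A.2 and a union bound over $i$ give

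$$\Pr\bigl(\Psi_t(\epsilon_1,\ldots,\epsilon_t)>\gamma\bigr)\le n(n+k)e^{-\gamma^2/2},\qquad\gamma>0. \tag{2.18}$$

We next show that discarding revisions does not increase the expectation of any convex function of them. Let $\zeta_1,\zeta_2,\ldots$ be independent uniform signs, independent of the revisions. Set $\tilde\epsilon_r=\epsilon_r$ if $\chi_r=1$, and $\tilde\epsilon_r=\zeta_r\epsilon_r$ otherwise.

Given all earlier revisions and signs, $\{\chi_r=0\}$ is a symmetric set of values of $\epsilon_r$. The conditional distribution of $\tilde\epsilon_r$ is therefore that of $\epsilon_r$. It follows that $(\tilde\epsilon_1,\ldots,\tilde\epsilon_{t-1},\epsilon_t)$ has the same distribution as $(\epsilon_1,\ldots,\epsilon_t)$. Its conditional mean, given the original revisions, is $(\eta_1,\ldots,\eta_{t-1},\epsilon_t)$.

Put $R_0=R-1/R$, and note that $R\ge2$. Markov's inequality, Jensen's inequality, and (2.18) give

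$$\begin{aligned}\Pr\bigl(\Psi_t(\eta_1,\ldots,\eta_{t-1},\epsilon_t)>R\bigr)&\le R\,E\bigl(\Psi_t(\eta_1,\ldots,\eta_{t-1},\epsilon_t)-R_0\bigr)_+\\&\le R\,E\bigl(\Psi_t(\epsilon_1,\ldots,\epsilon_t)-R_0\bigr)_+\\&\le n(n+k)\frac R{R_0}e^{-R_0^2/2}\\&\le4n(n+k)e^{-R^2/2}=\delta^2/6.\end{aligned}$$

The last inequality uses $R/R_0\le4/3$ and $R_0^2\ge R^2-2$. The test with $-\epsilon_t$ fails with the same probability, so $\Pr(\chi_t=0)\le\delta^2/3$. □

We can now compare the single-period rule with all policies.

**Theorem 2.1.** *Let Assumption 2.1 hold, let $0<\delta<1$, and let $d$ be $\delta$-calibrated. Put*

$$\kappa=(1+\delta)\sqrt{2\ln\bigl(24n(n+k)/\delta^2\bigr)}. \tag{2.19}$$

*Then*

$$J(u^d;c)\le S(d)\le\frac{J^*(\kappa c)}{(1-\delta)^2}\le\frac{\kappa}{(1-\delta)^2}\,J^*(c).$$

**Proof.** The first inequality is Lemma 2.2, and the last follows from (2.2).

For the middle inequality, take $\chi_t$ from Lemma 2.5. A policy with finite loss is square integrable, and it satisfies (2.16) with $\tilde c=\kappa c$.

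A positive semidefinite quadratic form in a centered Gaussian vector is a nonnegative combination of squares of independent standard normal variables. Hence $Eq(\epsilon)^2\le3(Eq(\epsilon))^2$. By the Cauchy–Schwarz inequality,

$$E[(1-\chi_t)q(\epsilon_t)]\le\sqrt{3\Pr(\chi_t=0)}\;Eq(\epsilon)\le\delta Eq(\epsilon).$$

Lemma 2.4 and (2.15) now give

$$J(u;\kappa c)\ge(1-\delta)Eq(\epsilon)\ge(1-\delta)^2S(d).$$

Take the infimum over $u$. □

**Remark 2.1.** (a) For $n=2{,}000$, $k\le10$, and $\delta=0.05$, we have $\kappa<7.4$, whatever the remaining data may be.

(b) Different nonnegative purchase and sale rates $c_i^+$ and $c_i^-$ are covered by taking $c_i=(c_i^++c_i^-)/2$. The total cost over $T$ periods changes by $\frac12(c^+-c^-)'(x_T-x_0)$. For a policy with finite loss, this has expectation $O(\sqrt T)$ and does not affect the long-run average.

(c) The upper bound $S(d)$ does not use normality. It holds for independent centered revisions with the same covariance matrix.

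## 3. A Solution Algorithm

It remains to find a calibrated vector. If $\sigma_i>c_i$, the quadratic model overcharges trades in asset $i$, and $d_i$ should rise. If $\sigma_i<c_i$, it should fall. The update below is a form of iteratively reweighted least squares (see Daubechies et al. 2010), with a floor that prevents any $d_i$ from becoming negligible.

**Algorithm**

*Model Problem:* Minimize the loss in Definition 2.1 under Assumption 2.1. A tolerance $0<\delta<1$ is given.

**Begin**

**Initialization:** For $e>0$, let $d(e)$ have components $e/c_i^2$. By doubling or halving, find $e$ such that

$$L(d(e))\le ne/2\qquad\text{and}\qquad L(d(e/2))>ne/4.$$

Set $d=d(e)$ and go to Step 1.

**Step 1: Solution of the Quadratic Problem.** Compute $P$, $S(d)$, and $\sigma_1,\ldots,\sigma_n$. Go to Step 2.

**Step 2: Calibration Test and Update.** If (2.14) holds, go to Step 3. Otherwise set $\omega=\delta S(d)/(2n)$, replace each $d_i$ by

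$$\hat d_i=\max\{d_i\sigma_i/c_i,\ \omega/c_i^2\},$$

and go to Step 1.

**Step 3: Trading.** Set $\hat C=CNPN'C$. In each period, compute $x_t^a=\bar x+Na_t$ from (2.4) and solve (1.2).

**End**

**Remark 3.1.** (a) Steps 1 and 2 are completed before trading begins. Step 1 requires one symmetric eigendecomposition and one Lyapunov equation of order at most $m(k+1)$. Indeed, under (2.6), the trade $\Delta u_t$ and the components $z_t^j$ with $\phi_j<1$ form a stable first-order autoregression.

(b) The rule has a true no-trade region. Without constraints, it does not trade precisely when $|(\hat C(x_{t-1}-x_t^a))_i|\le c_i$ for all $i$. This is the multiplier test in Theorem 2.1 of Best and Hlouskova (2005), applied to the modified data.

Two examples show how the data are modified.

**Example 3.1.** Take $n=k=1$, $C=1$, $\Lambda=0$, $\phi_1=1$, $c_1=6$, revisions of variance $5$, and no constraint. For $d=1/6$, we obtain $P=3$, $Q=2$, and $V_s=\frac13(\frac23)^s$. Then $\sigma_1=6$, so $d$ is exactly calibrated, and $S(d)=8$. The rule keeps the holding within $2$ units of the frictionless holding. The myopic rule allows it to deviate by $6$ units.

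**Example 3.2.** Suppose that there are no constraints, that $\Lambda=0$, and that every component of $d$ equals $d_0$. The algorithm preserves such equality when the assets are exchangeable. Then

$$\hat C=\tfrac12\bigl(C+(C^2+4C/d_0)^{1/2}\bigr).$$

When trading is slow, $d_0$ is small and $\hat C$ is close to a multiple of $C^{1/2}$. In this limit, two assets with equal variances and correlation $0.96$ are treated as having correlation $0.75$.

The following theorem bounds the number of updates independently of the data.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $0<\delta<1$. The initialization terminates, and the algorithm reaches Step 3 after at most $16n\delta^{-3}\ln(4n)$ updates. The resulting rule satisfies the bounds of Theorem 2.1.*

**Proof.** Evaluate the linear rule for $d$ using the quadratic costs for another vector $\hat d>0$. Lemma 2.1 gives

$$L(\hat d)\le L(d)+\tfrac12\sum_id_i^2\sigma_i^2\Bigl(\frac1{\hat d_i}-\frac1{d_i}\Bigr). \tag{3.1}$$

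In particular, $L$ is nonincreasing in each component of $d$. It is also positive. If it were zero, then $V_s\epsilon$ and $B_s\epsilon$ would vanish almost surely for all $s$, contradicting Assumption 2.1(iii). Thus $L(d(e))/e$ decreases from infinity to zero, and the initialization terminates.

The initial value of $S$ is at most $ne$. For any $d>0$, either some $c_i^2d_i\ge e/2$, or else $L(d)\ge L(d(e/2))>ne/4$. In both cases $S(d)\ge e/4$. It therefore suffices to show that each update multiplies $S$ by at most $1-\delta^3/(16n)$.

At a given update, write $S=S(d)$, $e_i=c_i^2d_i$, and $\rho_i=\sigma_i/c_i$. Then $\hat e_i\equiv c_i^2\hat d_i=\max\{e_i\rho_i,\omega\}$. The inequalities $e_i\ge\omega$ hold initially, and they persist as long as $S$ does not increase. By (3.1),

$$S(\hat d)\le S-\tfrac12\sum_i\gamma_i,\qquad\gamma_i=(e_i-\hat e_i)\bigl(1-e_i\rho_i^2/\hat e_i\bigr).$$

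If $\hat e_i=e_i\rho_i$, then $\gamma_i=e_i(1-\rho_i)^2$. Otherwise $e_i\rho_i<\omega\le e_i$, and $\gamma_i\ge(e_i-\omega)(1-\rho_i)$. In either event,

$$\gamma_i\ge(e_i-\omega)(1-\rho_i)^2\ge0. \tag{3.2}$$

An update occurs only in the following two cases.

*Case 1.* Some $\rho_i>1+\delta$. Then $\gamma_i\ge\omega\delta^2$, so $S$ decreases by at least $\delta^3S/(4n)$.

*Case 2.* $\sum_ie_i(1-\rho_i^2)>2\delta S$. Since $1-\rho^2\le2(1-\rho)_+$ for $\rho\ge0$,

$$\sum_i(e_i-\omega)(1-\rho_i)_+>\delta S-n\omega=\delta S/2.$$

Also $\sum_ie_i\le2S$. The Cauchy–Schwarz inequality and (3.2) give $\sum_i\gamma_i\ge\delta^2S/8$, so $S$ decreases by at least $\delta^2S/16$.

Both decreases are at least $\delta^3S/(16n)$, which proves the bound on the number of updates. At Step 3, $d$ is $\delta$-calibrated. □

## 4. Continuous Trading and Sharpness

The factor $\kappa$ does not depend on the length of a period. This allows us to pass to continuous time.

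Let $\Lambda=0$, and let $z_t$ be a Brownian motion starting at zero with covariance matrix $W\ne0$ per unit time. A policy is now a right-continuous process of finite variation, equal to zero before time zero. It must be adapted to a filtration in which $z$ is a Brownian motion. Its loss is

$$\limsup_{T\to\infty}\frac1TE\Bigl[\int_0^T\tfrac12|u_t-z_t|^2\,dt+\sum_ic_i\operatorname{TV}_{[0,T]}\bigl((Nu)_i\bigr)\Bigr],$$

where TV denotes total variation, including any initial jump. Let $\bar J^*(c)$ be the infimum of this loss.

Without constraints, this is the ergodic problem that arises in the asymptotic theory of small proportional costs when assets are traded against cash (Possamaï et al. 2015; Muhle-Karbe et al. 2017, §7). Define

$$\bar S=\inf_{d>0}\bar S(d),\qquad\bar S(d)=\tfrac12\operatorname{tr}\bigl(W(N'D^{-1}N)^{1/2}\bigr)+\tfrac12\sum_ic_i^2d_i.$$

**Theorem 4.1.** *In this continuous-time model, let Assumption 2.1(i) hold, let $0<\delta<1$, and let $\kappa$ be given by (2.19) with $k=1$. Then*

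$$\bar J^*(c)\le\bar S\le\frac{\kappa^{2/3}}{(1-\delta)^2}\,\bar J^*(c).$$

*If the algorithm is applied at trading dates a distance $h$ apart, its loss is at most*

$$(1-\delta)^{-2}\Bigl(\kappa^{2/3}\bar J^*(c)+\tfrac h2\operatorname{tr}W\Bigr).$$

**Proof.** Consider the discrete problem with $k=1$, $\phi_1=1$, revision covariance $hW$ in the standardized variables, and costs $c/h$. Denote its values by $J_h^*$ and $S_h$.

Put $H=N'D^{-1}N$. For the parameter $h^2d$, the matrix $Q$ in (2.3) satisfies

$$H^{1/2}-\tfrac h2I\preceq hQ\preceq H^{1/2}.$$

By (2.10),

$$\bar S(d)-\tfrac h4\operatorname{tr}W\le S_h(h^2d)\le\bar S(d). \tag{4.1}$$

Holding a discrete policy constant between dates adds exactly $\frac h4\operatorname{tr}W$ to its loss. Lemma 2.2, (4.1), and the limit $h\to0$ therefore give $\bar J^*(c)\le\bar S$.

Conversely, given a continuous-time policy $u$, define the discrete policy

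$$\tilde u_t=\frac1h\int_{(t-1)h}^{th}u_s\,ds.$$

Averaging does not increase the total variation of any holding. For $s\le th$,

$$E|u_s-z_{th}|^2=E|u_s-z_s|^2+(th-s)\operatorname{tr}W.$$

Jensen's inequality then gives, for every $c$,

$$J_h^*(c/h)\le\bar J^*(c)+\tfrac h4\operatorname{tr}W. \tag{4.2}$$

Finally, replace $(z_t,u_t)$ by $\kappa^{1/3}(z_{t\kappa^{-2/3}},u_{t\kappa^{-2/3}})$. This preserves the distribution of $z$. It multiplies the mean square deviation by $\kappa^{2/3}$ and the rate of trading by $\kappa^{-1/3}$. Hence $\bar J^*(\kappa c)\le\kappa^{2/3}\bar J^*(c)$.

Let $d^h$ be the output of the algorithm for the discrete problem. Theorem 3.1 and (4.2) give

$$S_h(d^h)\le(1-\delta)^{-2}\Bigl(\kappa^{2/3}\bar J^*(c)+\tfrac h4\operatorname{tr}W\Bigr).$$

Adding $\frac h4\operatorname{tr}W$ proves the assertion about the algorithm. Using (4.1) and letting $h\to0$ proves the upper bound on $\bar S$. □

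Without constraints, and with $d$ fixed, the matrix $h\hat C$ for the parameter $h^2d$ tends to the positive definite solution $X$ of $XDX=C$. This is the matrix geometric mean of $C$ and $D^{-1}$.

We turn to sharpness. Call a discrete-time policy *linear* if each $u_t$ is an affine function of $\epsilon_1,\ldots,\epsilon_t$ with deterministic coefficients, which may depend on time. This class contains partial adjustment rules such as (2.6), as well as full rebalancing on a fixed calendar.

**Theorem 4.2.** *Let Assumption 2.1 hold and let $d$ be $\delta$-calibrated. Every linear policy $u$ satisfies*

$$J(u;c)\ge\sqrt{\frac2\pi}\;\frac{1-\delta}{1+\delta}\;S(d).$$

**Proof.** Apply Lemma 2.4 with $\chi_t\equiv1$. A trade $v=(N\Delta u_t)_i$ is Gaussian, so $E|v|\ge\sqrt{2/\pi}\operatorname{sd}(v)$. Since $y_t$ is centered,

$$E[(y_t)_iv]\le\sigma_i\operatorname{sd}(v).$$

Thus (2.16) holds with $\tilde c=\sqrt{\pi/2}\,(1+\delta)c$. By (2.15), $J(u;\tilde c)\ge(1-\delta)S(d)$. Now use (2.2). □

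Up to the tolerance, the single-period rule is therefore within a factor $\sqrt{\pi/2}$ of every linear policy. The next result shows that the logarithm cannot be removed from the comparison of $S$ with the optimum. The construction rests on the familiar fact that the Gaussian $K$-convexity constant of $\ell_1^n$ has order $\sqrt{\log n}$ (see Pisier 1989), but the proof is direct.

**Theorem 4.3.** *Let $n\ge5$ and $\nu=\lfloor\log_5n\rfloor$. There is an instance satisfying Assumption 2.1, with no constraints, $\Lambda=0$, $k=1$, $\phi_1=1$, and all $c_i=1$, such that*

$$\inf_dS(d)\ge\tfrac12\nu^{1/2}J^*(c).$$

*Its continuous-time version satisfies $\bar S\ge\frac12\nu^{1/3}\bar J^*(c)$.*

**Proof.** The unit sphere of $\mathbb R^\nu$ has a $\frac12$-net with at most $5^\nu$ points. Repeating points if necessary, use such a net as the columns $f_1,\ldots,f_n$ of a matrix $F$. Every unit vector has inner product at least $7/8$ with some $f_i$. The convex hull of the columns therefore contains the ball of radius $7/8$ about the origin.

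Let $\xi(g)$ be the solution of $Fx=g$ with least $\ell_1$ norm, with ties broken by least Euclidean norm. Then $\xi$ is odd and

$$\|\xi(g)\|_1\le\tfrac87|g|.$$

Let $g_t$ be a standard Gaussian random walk, or a standard Brownian motion, in $\mathbb R^\nu$. For a small $\eta>0$, set

$$C=F'F+\eta I,\qquad x_t^*=F'(FF')^{-1}g_t,\qquad\mu_t=Cx_t^*.$$

The frictionless portfolio is $x_t^*$.

We first bound $S$ from below. For all $x$ and $v$,

$$|x-x_t^*|_C^2\ge|Fx-g_t|^2,\qquad v'D^{-1}v\ge(Fv)'(FDF')^{-1}Fv.$$

Apply $F$ to the holdings of the linear rule for $d$. Lemma 2.1 and (2.10), used in dimension $\nu$ with the matrix $(FDF')^{-1}$, give $L(d)\ge\frac12\sum_l\lambda_l$. Here $\lambda_l>0$, and the numbers $1/(\lambda_l(\lambda_l+1))$ are the eigenvalues of $FDF'$. These eigenvalues sum to $\sum_id_i$, so

$$S(d)\ge\frac12\sum_{l=1}^\nu\Bigl(\lambda_l+\frac1{\lambda_l(\lambda_l+1)}\Bigr)\ge\frac\nu{\sqrt2}. \tag{4.3}$$

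For the last inequality, the term in parentheses is at least $\lambda_l+1/(2\lambda_l)\ge\sqrt2$ when $\lambda_l\le1$. It is at least $\lambda_l+1/(2\lambda_l^2)\ge3/2$ when $\lambda_l\ge1$. By (4.1) with $h=1$, we also have $\bar S\ge\nu/\sqrt2$. These bounds hold for every $\eta>0$.

Now consider the following policy. At intervals of length $\tau$, trade $\xi(\Delta g)$, where $\Delta g$ is the change in $g$ since the previous trade. At every $M$th trading date, make a further trade to $x_t^*$.

After each trade, $Fx_t=g_t$, and $x_t-x_t^*$ is a sum of at most $M$ independent centered vectors. Its mean square is therefore $O(M)$, with a constant depending only on $F$ and $\tau$. The further trades cost $O(M^{-1/2})$ per unit time, and the term $\eta I$ in $C$ contributes $O(\eta M)$. Both can be made arbitrarily small by choosing first $M$ and then $\eta$.

In discrete time, take $\tau=1$. The remaining loss is at most $\frac87\sqrt\nu$. In continuous time, take $\tau=\nu^{-1/3}$. The remaining loss is at most

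$$\frac{\nu\tau}4+\frac87\sqrt{\frac\nu\tau}=\frac{39}{28}\,\nu^{2/3}.$$

Both $8/7$ and $39/28$ are less than $\sqrt2$. For small $\eta$, we thus have $J^*(c)\le\sqrt{2\nu}$ and $\bar J^*(c)\le\sqrt2\,\nu^{2/3}$. Comparison with (4.3) and the bound on $\bar S$ completes the proof. □

**Corollary 4.1.** *For fixed $k$, over all $n$-asset instances satisfying Assumption 2.1, the worst ratio of the best linear policy's loss to the optimal loss has order $\sqrt{\log n}$ as $n\to\infty$.*

**Proof.** Lemma 2.2 and Theorems 2.1 and 3.1 give the upper bound. Theorems 4.2 and 4.3 give the lower bound, after adding zero forecast components if $k>1$. □

## 5. Conclusion

For mean-variance utility, equality constraints, and the Gaussian forecasts of Assumption 2.1, one single-period problem per date comes within a factor $O(\sqrt{\log(n+k)})$ of the smallest possible long-run loss. The transaction costs are left unchanged. The means and covariances are modified by a calibration that is performed once. For Brownian forecasts and purely proportional costs, the factor is $O((\log(n+1))^{1/3})$ in the limit of continuous trading. The same factor estimates the value of the $n$-dimensional ergodic control problem by a minimization over $n$ numbers.

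The logarithm is unavoidable for linear policies and for the bound $S$. We have not shown that it is unavoidable for every efficiently computable policy, or for every choice of $\hat C$. That question remains open, as does the extension to inequality constraints.

## Appendix

We prove the two facts used in Lemma 2.5. The first is a discrete form of Rolle's theorem. Zeros are ignored when sign changes are counted.

**Lemma A.1.** *Let $M\ge1$ and $\theta_1,\ldots,\theta_M\ge0$. A real sequence annihilated by $\prod_{l=1}^M(\mathsf S-\theta_l)$ has at most $M-1$ sign changes.*

**Proof.** Suppose that $g$ has nonzero terms of alternating sign at indices $s_0<\cdots<s_p$, and let $\theta\ge0$. For $l=1,\ldots,p$, let $s+1$ be the first index after $s_{l-1}$ at which $g$ has the strict sign of $g_{s_l}$. Then $s_{l-1}\le s<s_l$, and $g_{s+1}-\theta g_s$ has that same strict sign.

Thus $(\mathsf S-\theta)g$ has $p$ nonzero terms of alternating sign. A sequence with $M$ sign changes would still have a nonzero term after all $M$ factors were applied. □

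The second fact combines the tube inequality of Naiman (1986) with Crofton's formula for the length of a spherical curve. It says that the whole sequence obeys the usual tail bound for the maximum of $M$ Gaussian variables.

**Lemma A.2.** *Let $g_0,g_1,\ldots$ be jointly Gaussian and centered, with variances at most one. Suppose that the sequence almost surely has at most $M-1$ sign changes. Then, for every $\gamma>0$,*

$$\Pr\bigl(\sup_s|g_s|>\gamma\bigr)\le Me^{-\gamma^2/2}.$$

**Proof.** Delete the terms of variance zero and normalize the others to variance one. This preserves the sign changes and does not decrease the supremum.

Define $\alpha_s\in[0,\pi]$ by $\cos\alpha_s=Eg_sg_{s+1}$. The pair $(g_s,g_{s+1})$ has the distribution of

$$\bigl(\rho\cos\psi,\ \rho\cos(\psi-\alpha_s)\bigr),$$

where $\psi$ is uniform on the circle, $\rho$ is independent of $\psi$, and $\Pr(\rho>\gamma)=e^{-\gamma^2/2}$. Hence $\Pr(g_sg_{s+1}<0)=\alpha_s/\pi$. Taking the expected number of sign changes gives

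$$\sum_s\alpha_s\le\pi(M-1).$$

Given $\rho$, the set $\{\psi\mid\rho\cos\psi>\gamma\}$ is empty if $\rho\le\gamma$ and is an arc otherwise. Rotating an arc by $\alpha_s$ covers a new set of length at most $\alpha_s$. Therefore

$$\Pr(g_s\le\gamma<g_{s+1})\le\frac{\alpha_s}{2\pi}e^{-\gamma^2/2}.$$

Together with $\Pr(g_0>\gamma)\le\frac12e^{-\gamma^2/2}$, this gives $\Pr(\sup_sg_s>\gamma)\le\frac M2e^{-\gamma^2/2}$. Apply the same bound to $-g$. □
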